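\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}

\newcommand{\col}{\mathsf{col}}
\newcommand{\genmem}{\mathsf{GenMem}}
\newcommand{\chrmem}{\mathsf{ChrMem}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\D}{\mathtt{D}}

\title{A short proof of the infinite separation\\ between general and chromatic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozachinskiy found a winning condition over five colors for which 2 states of
general memory suffice to play optimally in every finite arena, while no fixed
number of states of chromatic memory does. We give a short, self-contained proof
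of this separation, using a new condition. The colors are $+1$ and $-1$. Their
running sum must never be negative, and it may return to $0$ only after an even
number of visits to $1$. In particular, the separation holds for a safety
condition over two colors.
\end{abstract}

\section{Introduction}

In a game on a graph, two players, Protagonist and Antagonist, build an infinite
path in a finite directed graph with colored edges, called an \emph{arena}. Each
node has an owner, who picks the next edge whenever the path arrives there.
Protagonist wins if the resulting sequence of colors lies in a given set $W$, the
\emph{winning condition}. In reactive synthesis, a strategy of Protagonist is a
controller to be implemented, so it matters how much it has to remember about the
past.

There are two standard ways to measure this. A strategy with \emph{general} memory
consults a finite automaton that reads the edges played so far. A strategy with
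\emph{chromatic} memory consults a finite automaton that reads only their colors.
We write $\genmem(W)$ and $\chrmem(W)$ for the least number of states, of the
first and of the second kind, with which Protagonist can play optimally in all
finite arenas. Clearly $\genmem(W)\le\chrmem(W)$.

\subsection*{Kopczy\'nski's question and its infinite version}

Kopczy\'nski~\cite{kop} asked whether these two numbers always agree.
Casares~\cite{cas} showed that they do not: for each $n\ge2$, some Muller condition
over $n$ colors has $\genmem(W)=2$ and $\chrmem(W)=n$. Further finite gaps were
found by Casares, Colcombet and Lehtinen~\cite{ccl} for Muller conditions, and by
Bouyer, Fijalkow, Randour and Vandenhove~\cite{bfrv} for regular \emph{safety}
conditions. (A safety condition is one defined by forbidding a set of finite
prefixes.) These examples leave the following question.

\begin{question}
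\label{q}
Over a finite set of colors, can $\genmem(W)$ be finite while $\chrmem(W)$ is
infinite?
\end{question}

Kozachinskiy~\cite{koz} proved that it can, even with $\genmem(W)=2$. His ``Rope
Ladder'' example has five colors and is a countable union of safety conditions. He
suggested that fewer colors might do, and asked for a safety example
\cite[Problem~1]{koz}. We give a simpler proof of his theorem, which also yields
both improvements.

\begin{theorem}
\label{main}
There is a safety winning condition $W\subseteq\{-1,+1\}^\omega$ with
$\genmem(W)=2$ and $\chrmem(W)=+\infty$.
\end{theorem}

Two colors are needed, since with one color every strategy is optimal.

The only earlier proof we know of is the one in~\cite{koz}. From it we keep the
idea of letting colors act monotonically on a partial order shaped like a ladder.
Two of its main steps disappear.
\begin{itemize}
\item The Rope Ladder condition asks that the height on the ladder be bounded
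along each play. The upper bound in~\cite{koz} therefore starts by making this
bound uniform, with K\H{o}nig's lemma and an intermediate strategy. Our condition
has a fixed threshold, so there is nothing to make uniform.
\item Two colors in~\cite{koz} are specified by infinite sequences of bits, which
say at which heights the sides of the ladder are exchanged. These sequences are
built by counting and diagonalizing over all finite automata, and three more
colors serve to descend and to test the side. We exchange the sides at a single
height. Then two explicit words fool all automata of a given size, and the same
two colors perform the descent and the test.
\end{itemize}
What is left uses known techniques, and we prove all of it. The upper bound is the
argument of Colcombet, Fijalkow and Horn for safety conditions
\cite[Lemmas~4.2 and~4.3]{cfh}, specialized to our example; the second half of the
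upper bound in~\cite{koz} is similar. In the lower bound, as in~\cite{koz,bfrv},
Antagonist picks one of two words that the memory confuses, and Protagonist has to
pick the matching continuation. The words come from the folklore fact that a
$k$-state automaton confuses blocks of $k!$ and of $2\cdot k!$ equal letters, which
is familiar from the problem of separating words~\cite{desw}.

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:def} defines the
condition. Theorem~\ref{main} is proved in Sections~\ref{sec:upp}
and~\ref{sec:low}.

\subsection*{Further questions}

The same example settles two more questions. First, our upper bound never uses
the finiteness of the arena. Hence Theorem~\ref{main} remains true when infinite
arenas are allowed, a case of Question~\ref{q} left open in~\cite{brv,koz}.
Second, Problem~3 of~\cite{koz} asks for a separation in which the complement of
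$W$ also has finite general memory complexity over finite arenas. In
Section~\ref{sec:comp}, which is not needed for Theorem~\ref{main}, we deduce from
the positional determinacy of energy games that 3 states suffice for the
complement of our condition. We do not address Problem~2 of~\cite{koz}, which asks
for a prefix-independent example.

\section{Preliminaries}
\label{sec:prel}

Our definitions agree with those of~\cite{koz}.

\subsection{Arenas and strategies}

An \emph{arena} over a set of colors $C$ consists of a finite non-empty set of
nodes $V=V_P\sqcup V_A$ and a set of edges $E\subseteq V\times C\times V$, with at
least one edge leaving each node. Protagonist owns $V_P$ and Antagonist owns
$V_A$. The edge $(v,c,w)$ goes from $v$ to $w$ and has color $c$. The sequence of
colors of a path $p$ is denoted by $\col(p)$. At every node there is an empty
path.

A \emph{strategy} $S$ of Protagonist assigns to each finite path ending at a node
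of $V_P$ an edge leaving that node. A \emph{play with $S$} is a finite or infinite
path in which every edge leaving a node of $V_P$ is the one that $S$ assigns to
the preceding part of the path.

\subsection{Memory structures}

A \emph{memory structure} consists of a finite set $M$ of states, an initial
state, and a transition function $\delta\colon M\times E\to M$. It reads a path
edge by edge, starting in the initial state. It is \emph{chromatic} if
$\delta(m,e)$ depends only on $m$ and the color of $e$. A strategy has \emph{$k$
states of general memory} if, for some memory structure with $k$ states, its move
after a path depends only on the last node of the path and the state reached on
it. If this structure is chromatic, the strategy has \emph{$k$ states of chromatic
memory}. Strategies with one state are called \emph{positional}.

\subsection{Winning conditions and their memory complexity}

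Let $W\subseteq C^\omega$. A strategy $S$ \emph{wins from} a node $u$ if
$\col(p)\in W$ for all infinite plays $p$ with $S$ that start at $u$. It is
\emph{optimal} if it wins from every node from which some strategy wins. Then
$\genmem(W)$ is the least $k\ge1$ such that every arena over $C$ has an optimal
strategy with $k$ states of general memory, or $+\infty$ if there is none. The
same definition with chromatic memory gives $\chrmem(W)$.

\section{The ``Switch'' Condition}
\label{sec:def}

From now on, $C=\{-1,+1\}$.

\begin{definition}
A sequence $c_1c_2\ldots\in C^\omega$ with partial sums $s_n=c_1+\dots+c_n$
belongs to the \textbf{Switch} condition $\SW$ if for every $n\ge1$, either
$s_n>0$, or $s_n=0$ and an even number of $s_1,\dots,s_n$ are equal to $1$.
\end{definition}

This is a safety condition. One can picture a walker who moves up and down, and
flips a switch on every arrival at height $1$. A \emph{position} of the walker is
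a pair $(n,b)\in\Omega=\mathbb{Z}\times\{0,1\}$, made of a \emph{height} and a
\emph{bit}. The initial position is $\zero=(0,0)$, and a color $c$ acts by
\[
(n,b)\cdot c=
\begin{cases}
(n+c,\,1-b) & \text{if } n+c=1,\\
(n+c,\,b) & \text{otherwise.}
\end{cases}
\]
Words act letter by letter. We give $\Omega$ the ladder order of~\cite{koz}:
$q\preceq r$ if $q=r$ or $q$ has strictly smaller height than $r$. A color shifts
all heights by the same amount, so
\begin{equation}
\label{mono}
q\preceq r\implies q\cdot c\preceq r\cdot c .
\end{equation}
Call a position $q$ \emph{safe} if $\zero\preceq q$. Then a sequence belongs to
$\SW$ if and only if $\zero\cdot x$ is safe for each of its finite prefixes $x$.

\section{Upper Bound on the General Memory}
\label{sec:upp}

\begin{proposition}
\label{upper}
$\genmem(\SW)\le2$.
\end{proposition}

The idea is that Protagonist always pretends to be at the least height from which
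winning is still possible. This height is determined by the node, so only the bit
has to be stored.

\begin{proof}
Fix an arena. Call a position $q$ \emph{good at} a node $v$ if Protagonist has a
strategy such that $q\cdot\col(p)$ is safe for all finite plays $p$ with it from
$v$, including the empty one. Good positions are safe, and Protagonist can win
from $v$ exactly when $\zero$ is good at $v$. If $q$ is good at $v$, then, by
looking at the first move, we see that
\begin{equation}
\label{step}
q\cdot c\text{ is good at }w
\end{equation}
for some edge $(v,c,w)$ if $v\in V_P$, and for every edge $(v,c,w)$ if $v\in V_A$.
For each node $v$ that has a good position, let $h(v)\ge0$ be the least height of
such a position.

\textbf{The strategy.} The states are $0$ and $1$, and the initial state is $0$.
Consider a node $v$ and a state $b$ such that $q=(h(v),b)$ is good at $v$. If
$v\in V_P$, the strategy plays an edge satisfying~\eqref{step}. On reading any
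edge $(v,c,w)$ that satisfies~\eqref{step}, the memory passes from $b$ to a state
$b'$ such that
\begin{equation}
\label{update}
(h(w),b')\text{ is good at }w\qquad\text{and}\qquad(h(w),b')\preceq q\cdot c.
\end{equation}
Such a state exists. If $q\cdot c$ has height $h(w)$, take its bit. Otherwise its
height exceeds $h(w)$, and we take the bit of any position of height $h(w)$ that
is good at $w$. All remaining moves and transitions are arbitrary.

\textbf{Optimality.} Suppose that Protagonist can win from $u$. We claim that if a
play $p$ with our strategy leads from $u$ to a node $v$ and a state $b$, then
\[
(h(v),b)\text{ is good at }v\qquad\text{and}\qquad(h(v),b)\preceq\zero\cdot\col(p).
\]
For the empty play this holds because $\zero$ is good at $u$, so that $h(u)=0$. If
it holds for $p$, then the next edge $(v,c,w)$ satisfies~\eqref{step} for
$q=(h(v),b)$, whoever owns $v$. By~\eqref{update} and~\eqref{mono}, for the new
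state $b'$ the position $(h(w),b')$ is good at $w$, and
\[
(h(w),b')\preceq(h(v),b)\cdot c\preceq\zero\cdot\col(p)\cdot c.
\]
This proves the claim. Thus $\zero\cdot\col(p)$ always lies above a safe position.
It is therefore safe, and the strategy wins from $u$.
\end{proof}

\section{Lower Bound on the Chromatic Memory}
\label{sec:low}

\begin{proposition}
\label{lower}
$\chrmem(\SW)=+\infty$.
\end{proposition}

The idea is that a small automaton cannot tell whether a long descent has reached
the switch.

\begin{proof}
Fix $k\ge1$ and let $N=k!$. Write $\U$ for the color $+1$ and $\D$ for the color
$-1$, and put
\[
x=\U\;\U^{N}\,\D^{N}\,\U^{2N}\,\D^{2N},\qquad
y=\U\;\U^{2N}\,\D^{N}\,\U^{N}\,\D^{2N}.
\]
At the ends of the five blocks, the heights are
\[
1,\ N+1,\ 1,\ 2N+1,\ 1\qquad\text{and}\qquad 1,\ 2N+1,\ N+1,\ 2N+1,\ 1,
\]
respectively. So both words keep the height positive, $x$ visits height $1$ three
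times, and $y$ visits it twice. Hence $\zero\cdot x=(1,1)$ and
$\zero\cdot y=(1,0)$.

In the following arena, an arrow labeled by a word stands for a path with these
colors through fresh nodes. Protagonist owns $v$, and Antagonist owns all other
nodes.
\begin{center}
\begin{tikzpicture}[thick]
\node[draw,circle,minimum size=0.9cm] (u) at (0,0) {$u$};
\node[draw,rectangle,minimum size=0.9cm] (v) at (3.5,0) {$v$};
\node[draw,circle,minimum size=0.9cm] (w) at (7,0) {$w$};
\path[->]
 (u) edge[bend left=30] node[above] {$x$} (v)
 (u) edge[bend right=30] node[below] {$y$} (v)
 (v) edge[bend left=30] node[above] {$\U\D\D$} (w)
 (v) edge[bend right=30] node[below] {$\D$} (w)
 (w) edge[loop right] node[right] {$\U$} (w);
\end{tikzpicture}
\end{center}
After the first move from $u$, the height is positive at all times except on the
first arrival at $w$, where it is $0$. So Protagonist wins exactly when the bit is
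$0$ at that moment. We have $(1,b)\cdot\U\D\D=(0,1-b)$ and $(1,b)\cdot\D=(0,b)$.
Therefore Protagonist can win from $u$, but only by answering $x$ with $\U\D\D$
and $y$ with $\D$.

Now take a chromatic memory structure with $k$ states. Each color acts on its
states as a function $f$, and $f^{2N}=f^N$. Indeed, for every state $m$, the
sequence $m,f(m),f^2(m),\ldots$ enters a cycle within $k\le N$ steps, and the
length of this cycle is at most $k$, so it divides $N$. Thus $\U^{2N}$ and $\U^N$
act identically, and $x$ and $y$ lead to the same state. A strategy using this
structure gives the same answer to $x$ and to $y$, so it is not optimal.
\end{proof}

A memory structure with one state is chromatic, so Proposition~\ref{lower} also
gives $\genmem(\SW)>1$. Together with Proposition~\ref{upper}, this completes the
proof of Theorem~\ref{main}.

\section{General Memory of the Complement}
\label{sec:comp}

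For this supplement we use the uniform positional determinacy of energy games on
finite arenas~\cite{em,bflms}; see \cite[Theorem~1]{co}, where the signs are
opposite to ours. In our setting it says the following. For every finite arena
over $C$ there are a function $g\colon V\to\mathbb{N}\cup\{+\infty\}$ and a
positional strategy $T$ of Protagonist such that, starting from any node $v$ at
any height $n\in\mathbb{Z}$:
\begin{itemize}
\item[(a)] if $n<g(v)$, every infinite play with $T$ reaches a negative height;
\item[(b)] if $n\ge g(v)$, Antagonist can keep the height non-negative forever.
\end{itemize}

\begin{proposition}
Over finite arenas, $\genmem(C^\omega\setminus\SW)\le3$.
\end{proposition}

\begin{proof}
Protagonist now wants to reach an unsafe position. This is a reachability game on
$V\times\Omega$, in which an edge $(v,c,w)$ leads from $(v,q)$ to $(w,q\cdot c)$.
Let $R$ be the winning region of Protagonist in it, and let $S$ be the usual
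attractor strategy, which depends only on the current pair and wins from all of
$R$. If $(v,(n,b))\in R$, then $n\le g(v)$. Otherwise, by (b) applied to $n-1$,
Antagonist could keep the height positive.

Our strategy follows $S$ as long as the height equals the value of $g$ at the
current node. At the first moment when it does not, possibly the very start, the
strategy changes to $T$ for good. Suppose that $(u,\zero)\in R$ and that some
infinite play from $u$ with this strategy visits only safe positions. It cannot
follow $S$ forever, so it changes to $T$ at some pair $(v,(n,b))$. This pair still
lies in $R$, and $n\ne g(v)$, so $n<g(v)$. By (a) the height becomes negative, a
contradiction. Hence the strategy is optimal.

Three states $0,1,*$ implement it. A state $b\in\{0,1\}$ at a node $v$ means that
we follow $S$ and the position is $(g(v),b)$. The state $*$ means that we follow
$T$, and it is never left. On reading $(v,c,w)$ in state $b$, we compute
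$(n',b')=(g(v),b)\cdot c$, and pass to $b'$ if $n'=g(w)$ and to $*$ otherwise. A
play from $u$ should start in state $0$ if $g(u)=0$, and in state $*$ if $g(u)>0$.
To get a common initial state, exchange the names $0$ and $*$ at all nodes where
$g$ is positive. This is allowed because the transition function sees both ends of
each edge.
\end{proof}

\end{document}
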